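# Approximating Cap Discrepancy in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cap discrepancy is a standard measure of how evenly $t$ points cover the sphere $\mathbb S^2$, but it is expensive to evaluate. The best previous method approximates a discrepancy of size $D$ within a factor $1+\delta$ in randomized time $\tilde O(t+D^{-3})$, which is $\tilde O(t^{9/4})$ in the worst case. For all fixed $\delta,\eta>0$ we give a deterministic algorithm with run time $O(t\log t+D^{-5/2-\eta})$. This is $O(t^{15/8+\eta})$ for every point set. On well-spaced sets the same algorithm takes time $O(t^{7/4+\eta})$, and $O(t^{1+\eta})$ if moreover $D=\Omega(t^{-1/2})$. The last case includes the Polar Coordinates distribution.

## 1. Introduction

### 1.1 Uniform distribution on the Sphere

Evenly spread points on the sphere serve as nodes for numerical integration and sampling. Many constructions have been proposed, and sharp theoretical estimates are available for few of them. Comparing them therefore calls for an algorithm that measures uniformity with a guaranteed error.

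### 1.2 Discrepancy

Let $P\subset\mathbb S^2$ have $t$ points. Let $\mu_P$ give mass $1/t$ to each of them, and let $\sigma$ be the normalized area measure.

**Definition 1.** For a cap $C=\{x\in\mathbb S^2:\langle x,v\rangle\ge y\}$ with $|v|=1$, put $\mathrm{Dis}_C(P)=|\mu_P(C)-\sigma(C)|$. The *cap discrepancy* of $P$ is $D=\sup_C\mathrm{Dis}_C(P)$. The *crowding* $\kappa$ of $P$ is the largest number of its points in a ball of radius $t^{-1/2}$.

Beck [3] proved that $D=\Omega(t^{-3/4})$, and this is attained up to a logarithmic factor [12]. Since $D$ is small for the sets of interest, a useful approximation must have an additive error $\varepsilon$ that is a small fraction of $D$.

### 1.3 Related works

Dobkin, Eppstein and Mitchell [6] compute halfspace discrepancy in $\mathbb R^3$ exactly in cubic time. Heitsch and Henrion [8] give an exact enumerative formula for caps.

Bakhshizadeh, Kamalinejad and Latifi [2, Theorem 1] certify an upper bound on $D$ in time $O(t/r_{\min}^2)$, where $r_{\min}$ measures gaps between projections of $P$. For a bound with slack $\varepsilon$, and under the additional assumption $r_{\min}=\Omega(\varepsilon)$, this is $O(t\varepsilon^{-2})$.

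Matheny and Phillips [11] approximate the halfspace discrepancy between two finite sets in $\mathbb R^3$. Taking a uniform sample of size $O(\varepsilon^{-2})$ as the second set gives $D$ within $\varepsilon$ in randomized time $\tilde O(t+\varepsilon^{-3})$, where $\tilde O$ hides logarithms. This is the best earlier bound known to us. About $\varepsilon^{-3}$ caps are distinguishable at precision $\varepsilon$, so a faster method must dismiss most caps without examining them.

### 1.4 Summary of the contribution

The table compares run times for a $(1+\delta)$-approximation, with $\delta,\eta>0$ fixed.

| Point set | [2], conditional | [11], randomized | This paper, deterministic |
|---|---|---|---|
| discrepancy $D$ | $O(tD^{-2})$ | $\tilde O(t+D^{-3})$ | $O(t\log t+D^{-5/2-\eta})$ |
| arbitrary | $O(t^{5/2})$ | $\tilde O(t^{9/4})$ | $O(t^{15/8+\eta})$ |
| $\kappa=t^{o(1)}$ | $O(t^{5/2})$ | $\tilde O(t^{9/4})$ | $O(t^{7/4+\eta})$ |
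| $\kappa=t^{o(1)}$, $D\asymp t^{-1/2}$ | $O(t^2)$ | $\tilde O(t^{3/2})$ | $O(t^{1+\eta})$ |

After stereographic projection, the discrepancy of a disc, as a function of its centre and radius, is essentially a sum of solutions of the wave equation. We assemble each solution from narrow sectors of frequencies and discard small values after every merge. Low discrepancy limits the clustering of $P$, and we show that this leaves few values to keep.

The sectors are those of Seeger, Sogge and Stein [13]. Merging by interpolation follows butterfly algorithms [4], and discarding light branches is familiar from the search for large Fourier coefficients [10]. The analysis uses Beck's Fourier method [3] and Córdoba's count of overlapping rectangles [5]. Its one deep input is the wave envelope estimate of Guth, Wang and Zhang [7].

### 1.5 Organization of the paper

Section 2 presents the algorithm and proves the main result, Theorem 1. Section 3 applies it to Polar Coordinates, and Section 4 concludes.

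## 2. Pruned Sectors Algorithm

We count operations on a real RAM with the floor and elementary functions. We write $e(x)=\exp(2\pi ix)$ and $A\lesssim B$ for $A=O(B)$. Balls $B(x,\rho)$ are closed, and $|S|$ is the Lebesgue measure of $S$.

### 2.1 Background

The first lemma says that a set of low discrepancy has few overfull balls.

**Lemma 1.** For $\rho>0$ let $X=\{p\in P:\mu_P(B(p,\rho))\ge5\rho^2\}$. Then
$$\int_X\mu_P(B(p,\rho))\,d\mu_P(p)\lesssim D^2/\rho .$$

*Proof.* Regard $\nu=\mu_P-\sigma$ as a measure on $\mathbb R^3$. For a unit vector $v$, the function $y\mapsto\nu\{\langle x,v\rangle\ge y\}$ is bounded by $D$ and supported in $[-1,1]$. Its Fourier transform has modulus $|\hat\nu(sv)|/(2\pi|s|)$. Plancherel's theorem and integration over $v$ give $\int|\hat\nu(\xi)|^2|\xi|^{-4}d\xi\lesssim D^2$. The indicator of a ball of radius $2\rho$ has Fourier transform $O(\rho|\xi|^{-2})$, so
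$$\int_{\mathbb R^3}\nu(B(x,2\rho))^2dx\lesssim\rho^2D^2.$$

If $p\in X$ and $x\in B(p,\rho)$, then $B(p,\rho)\subset B(x,2\rho)\subset B(p,3\rho)$. Since $\sigma(B(p,3\rho))\le9\rho^2/4$, we get $\mu_P(B(x,2\rho))\le2\nu(B(x,2\rho))$. By Fubini's theorem,
$$\rho^3\int_X\mu_P(B(p,\rho))\,d\mu_P\le\int_{X+B(0,\rho)}\mu_P(B(x,2\rho))^2dx\lesssim\rho^2D^2.\qquad\square$$

We now pass to the plane. Complementary caps have equal discrepancy, and open caps are increasing unions of closed ones. So $D$ is the supremum over caps with $y\ge0$. For such a cap, one of the six coordinate poles $o$ has $\langle o,v\rangle\le-1/\sqrt3$, and then $\langle x,o\rangle\le\sqrt{2/3}$ on the cap. Stereographic projection from $o$ therefore maps the cap to a disc inside $B(0,4)$.

A *chart* is one of these six projections followed by scaling by $1/100$. Its inverse is $200$-Lipschitz. Fix a chart, and let $\mu_1,\sigma_1$ be the images of $\mu_P,\sigma$, omitting any point at the pole. The density of $\sigma_1$ is smooth and bounded. Discs and open half-planes are images of closed or open caps, so $|\mu_1(S)-\sigma_1(S)|\le D$ for each such set $S$.

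Let $\mu$ be the $\mathbb Z^2$-periodization of $\mu_1|_{B(0,1/4)}$. Integrals of periodic functions are taken over one period $\mathbb T^2$. Put $h=t^{-1/2}$.

**Lemma 2.**

1. Every $a\times b$ rectangle $R$ with $a,b\lesssim1$ satisfies $\mu(R)\lesssim ab+D$ and $\mu(R)\lesssim\kappa(a+h)(b+h)$.
2. Let $C_0=5\cdot200^2$ and $X_\rho=\{p:\mu(B(p,\rho))>C_0\rho^2\}$. Then
$$\int_{X_\rho}\mu(B(p,\rho))\,d\mu(p)\lesssim \frac{D^2}{\rho},\qquad\int\mu(B(p,\rho))\,d\mu(p)\lesssim\rho^2+\frac{D^2}{\rho}.$$

*Proof.* (1) It suffices to treat $\mu_1$. With $H(s)=(1+is)^{-2}$ we have the classical identity
$$(1+|x|^2)^{-3/2}=\frac1{2\pi}\int_{\mathbb S^1}H(x\cdot\omega)\,d\omega=\frac1{2\pi}\int_{\mathbb S^1}\int_{\mathbb R}H'(s)\,\mathbf 1[x\cdot\omega>s]\,ds\,d\omega .$$
Let $A$ be an affine map taking $R$ to $[-1,1]^2$. Affine maps preserve half-planes, so the integrals of $(1+|Ax|^2)^{-3/2}$ against $\mu_1$ and $\sigma_1$ differ by at most $\|H'\|_1D$. The first integral is $\gtrsim\mu_1(R)$ and the second is $\lesssim ab$. For the other bound, cover $R$ by $O((1+a/h)(1+b/h))$ discs of radius $h/200$. Each has mass at most $\kappa h^2$.

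(2) For $\rho\ge1/2$ the set $X_\rho$ is empty. For $\rho<1/2$, a disc centred on the support of $\mu$ meets only one periodic copy of it, and Lemma 1 with radius $200\rho$ gives the first bound. The second follows from the first. $\square$

### 2.2 Choice of the parameters

Fix $\eta'\in(0,1/10)$, to be chosen at the end. Implied constants may depend on $\eta'$, and we may assume that the target error $\varepsilon$ is below any such constant. Let $K$ be the power of two in $[\varepsilon^{-\eta'},2\varepsilon^{-\eta'})$, and put $\gamma=\varepsilon/K$.

We write $A\lessapprox B$ if $A\lesssim K^CB$ with an *absolute* exponent $C$. A quantity is *negligible* if it is $O(\varepsilon^{10})$. The frequency $\lambda\ge1$ runs over powers of four up to $K^3/\varepsilon$.

**Tables.** Fix a large integer $n=n(\eta')$. On a box in $\mathbb R^3$ we interpolate by polynomials of degree at most $n$ in each box coordinate, at a fixed product set of $(n+1)^3$ interior nodes. Let $L=O(1)$ be the norm of this interpolation in the supremum norm.

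A grid of boxes *resolves* $f$ if, when a box is rescaled to the unit cube, all derivatives of $f$ of order $n+1$ are $O(\varepsilon^{-3}K^{-n-1})$. By Taylor's theorem the interpolation error is then negligible. A *table* stores polynomials for some boxes of a grid in a search tree, and represents zero on the other boxes.

**Exponential sums.** Consider a sum $\sum a_ie(\xi_i\cdot z)$ with $M_1$ terms and $\sum|a_i|\lesssim\varepsilon^{-3}$, in two or three variables. It can be evaluated with negligible error on a rectangular grid of $M_2\le\varepsilon^{-O(1)}$ points in time
$$O(M_1+K^4M_2).\tag{1}$$
This is the nonuniform FFT [1]. One rounds the frequencies to a lattice $K$ times finer than that of the discrete Fourier transform of the grid, which changes each phase by $O(1/K)$. One then expands the correction in $O(1)$ Taylor terms and performs one FFT for each monomial.

### 2.3 The Algorithm

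Let $\Omega=[-\frac1{16},\frac1{16}]^2\times[0,\frac18]$, and let $\phi$ be the centred Gaussian density of standard deviation $\gamma/K$. Put
$$\Delta(c,r)=(\mu_1-\sigma_1)(B(c,r)),\qquad F(c,r)=(\mu*\phi)(B(c,r))-\sigma_1(B(c,r)),$$
where discs of negative radius are empty. The mass of $\phi$ outside $B(0,\gamma)$ is negligible, so on $\Omega$
$$\Delta(c,r-\gamma)-O(\gamma)\le F(c,r)\le\Delta(c,r+\gamma)+O(\gamma).\tag{2}$$

Choose a smooth $\psi\ge0$ supported in $[1/4,4]$ with $\sum_{j\in\mathbb Z}\psi(4^{-j}x)=1$ for $x>0$. The Fourier series in $c$ gives $F=F_0+\sum_\lambda F_\lambda$ up to a negligible error, where $F_0=\pi r^2\hat\mu(0)-\sigma_1(B(c,r))$ and
$$F_\lambda(c,r)=\sum_{\xi\in\mathbb Z^2}\hat\mu(\xi)\hat\phi(\xi)\psi(|\xi|/\lambda)\frac{rJ_1(2\pi r|\xi|)}{|\xi|}e(c\cdot\xi).$$
The Bessel factor equals $r^2\int_{B(0,1)}e(r\xi\cdot x)\,dx$. Hence cubes of side $1/(K\lambda)$ resolve $F_\lambda$. Cubes of side $1/K$ resolve $F_0$, which has a closed form.

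A *wave* is a function
$$u(c,r)=\lambda^{-3/2}\sum_{\xi\in\mathbb Z^2}\hat\mu(\xi)\,b(|\xi|/\lambda)\,e(c\cdot\xi+r|\xi|),$$
where $b$ is supported in $[1/4,4]$ and its derivatives of each order are $O(1)$. We use Hankel's expansion
$$J_1(x)=\operatorname{Re}\sum_{j<n}c_je^{ix}x^{-j-1/2}+O(x^{-n-1/2})\qquad(x\ge1).$$
Together with $\hat\mu(-\xi)=\overline{\hat\mu(\xi)}$, it gives explicit waves $u^{(j)}$ such that, up to a negligible error,
$$F_\lambda(c,r)=\operatorname{Re}\sum_{j<n}r^{1/2}(r\lambda)^{-j}u^{(j)}(c,r)\qquad(K/\lambda\le r\le1/8).\tag{3}$$
The coefficients in (3) are at most $1$.

> **Algorithm 1 (Pruned Sectors).** Input: $P$ and $\varepsilon$. For each of the six charts:
>
> 1. Compute $\hat\mu(\xi)$ for $|\xi|\le4K^3/\varepsilon$. Tabulate $F_0$ on all dyadic subcubes of $\Omega$ of side $1/K$.
> 2. For each $\lambda$, divide $\Omega$ into cubes of side $1/(K\lambda)$. Tabulate $F_\lambda$ on those with $r\le K/\lambda$.
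> 3. For each $\lambda>K$, run the module Prune of Section 2.4 on every $u^{(j)}$. On each remaining cube that meets a box of a resulting table, interpolate the right side of (3), with the waves replaced by their tables.
> 4. Add the tables of $F_0$ and all $F_\lambda$. Find $(c,r)\in\Omega$ maximizing the modulus of the sum up to $O(\gamma)$.
> 5. Record the two caps corresponding to $B(c,r\pm\gamma)$.
>
> Evaluate the twelve recorded caps exactly and return the best.

### 2.4 The module Prune

Fix a wave $u$ with $\lambda>K$. For dyadic $\ell\in[\lambda^{-1/2},1]$, let $\Theta_\ell$ be the dyadic partition of $\mathbb S^1$ into $1/\ell$ equal arcs. Let $\omega_\tau$ be the midpoint of an arc $\tau$. The letter $\theta$ always denotes an arc of the finest partition.

Take a smooth partition of unity $\chi_\theta$, formed by rotating one bump adapted to the doubled arc $2\theta$. Define $u_\theta$ by inserting $\chi_\theta(\xi/|\xi|)$ in the sum for $u$, and put $u_\tau=\sum_{\theta\subset\tau}u_\theta$.

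For $\tau\in\Theta_\ell$, the frequencies of $u_\tau$ have components $O(\lambda)$, $O(\lambda\ell)$, $O(\lambda\ell^2)$ along the orthogonal directions $(\omega_\tau,1)$, $(\omega_\tau^\perp,0)$, $(\omega_\tau,-1)$. The *$\tau$-grid* has these axes and side lengths
$$(K\lambda)^{-1},\quad(K\lambda\ell)^{-1},\quad(K\lambda\ell^2)^{-1}.$$
It resolves $u_\tau$, and its boxes have diameter less than $1$.

**Lemma 3.** There are a cube $Q$ of side $O(1)$ and a number $\alpha\gtrsim\gamma$ with the following property. Put
$$N_\ell=(\lambda\ell)^3\sum_{\tau\in\Theta_\ell}\big|\{z\in Q:|u_\tau(z)|>\alpha\ell\}\big|.$$
From the coefficients of $u$ one can compute, in time $\lessapprox\lambda^2+\max_\ell N_\ell$, a table on the $\mathbb S^1$-grid that approximates $u$ within $\gamma$ on $\Omega$.

*Proof.* Choose dyadic $1=\ell_0>\dots>\ell_J=\lambda^{-1/2}$ with $\ell_j/\ell_{j+1}\le K$ and $J=O(1)$. Put
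$$\alpha_j=\gamma(4L)^{-j},\quad Q_j=[-j-1,j+1]^3,\quad Q=Q_J,\quad\alpha=\alpha_J/2.$$
For $j=J,\dots,0$ and each $\tau\in\Theta_{\ell_j}$, we build a table on the $\tau$-grid that approximates $u_\tau$ within $\alpha_j\ell_j$ on $Q_j$. These tolerances are $\gtrsim\varepsilon^2$, so they dominate negligible errors.

For $j=J$, store every box meeting $Q$. Each of the $\lambda^{1/2}$ arcs has $O(\lambda^{3/2})$ frequencies and $O(K^3\lambda^{3/2})$ boxes. By (1) the cost is $\lessapprox\lambda^2$.

For $j<J$, let $v$ be the sum of the tables of the children of $\tau$, that is, of its subarcs in $\Theta_{\ell_{j+1}}$. Then $|v-u_\tau|\le E:=\alpha_{j+1}\ell_j$ on $Q_{j+1}$. Visit each box of the $\tau$-grid that meets both $Q_j$ and a stored box of a child. Store the interpolant of $v$ if $|v|>2E$ at some node, and otherwise store nothing.

*Error.* On a stored box the error is at most $LE$ plus a negligible term. On any other box meeting $Q_j$, visited or not, we have $|v|\le2E$ at all nodes. There $|u_\tau|$ is at most $3LE$ plus a negligible term. Both bounds are below $4LE=\alpha_j\ell_j$.

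*Size.* On a stored box, the interpolant of $u_\tau$ exceeds $E$ in modulus at some node. On the unit cube, the gradient of a polynomial of bounded degree is at most a constant times its maximum modulus. Hence $|u_\tau|>E/2\ge\alpha\ell_j$ on a fixed fraction of the box. The box lies in $Q$ and has volume $(K\lambda\ell_j)^{-3}$. So level $j$ stores $O(K^3N_{\ell_j})$ boxes.

*Time.* The midpoint of a child is within $O(\ell_j)$ of $\omega_\tau$. So, for $i>k$, the $i$-th axis of the child has component $O(\ell_j^{\,i-k})$ along the $k$-th axis of $\tau$. Each box of the child therefore spans $O(K^2)$ steps of the $\tau$-grid in each direction, and causes $O(K^6)$ visits. A visit takes $O(K)$ table lookups. Summing over the $O(1)$ levels proves the lemma. $\square$

### 2.5 Time complexity

**Theorem 1.** Fix $\eta>0$. For every $P$ and $\varepsilon\in(0,1)$, Algorithm 1, with a suitable $\eta'$, returns a cap $C$ such that
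$$\mathrm{Dis}_C(P)\le D\le\mathrm{Dis}_C(P)+\varepsilon.$$
It runs in time $O(t+\varepsilon^{-\eta}W)$, where $W$ is the smallest of

- **(a)** $\varepsilon^{-3}$,
- **(b)** $(D+\varepsilon)^{5/2}\varepsilon^{-5}$,
- **(c)** $\kappa^{O(1)}\big(\varepsilon^{-2}+t^{-1/2}\varepsilon^{-3}+t^{-2}\varepsilon^{-5}\big)$.

The algorithm needs to know neither $D$ nor $\kappa$.

The main task is to bound $N_\ell$. We first express the wave through the masses of thin rectangles.

Let $T_\theta$ be the centred rectangle with sides $\lambda^{-1}/100$ along $\omega_\theta$ and $\lambda^{-1/2}/100$ along $\omega_\theta^\perp$. Put
$$m_\theta(y)=\mu(y+T_\theta),\qquad\zeta_\theta(\xi)=\frac{\lambda^{-3/2}\,b(|\xi|/\lambda)\,\chi_\theta(\xi/|\xi|)}{\widehat{\mathbf 1_{T_\theta}}(\xi)}.$$
The denominator is $\asymp\lambda^{-3/2}$ on the support of the numerator. In the coordinates $\xi=\lambda x_1\omega_\theta+\lambda^{1/2}x_2\omega_\theta^\perp$, the function $\zeta_\theta$ has bounded support and bounded derivatives.

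For a family $g=(g_\theta)$ of bounded periodic functions, define
$$\mathcal W_\tau g(c,r)=\sum_{\theta\subset\tau}\sum_{\xi\in\mathbb Z^2}\hat g_\theta(\xi)\zeta_\theta(\xi)e(c\cdot\xi+r|\xi|).$$
Then $u_\tau=\mathcal W_\tau m$. For $\beta\in\Theta_s$, let $R_\beta$ be the centred rectangle with sides $s^2$ along $\omega_\beta$ and $s$ along $\omega_\beta^\perp$. Put
$$\mathcal E(g)=\sum_\theta\|g_\theta\|_2^2,\qquad G_\beta(y)=s^{-3}\int_{y+R_\beta}\sum_{\theta\subset\beta}|g_\theta|^2 .$$

We use the following result.

**Theorem (Guth–Wang–Zhang [7, Theorem 1.3]).** Let $f_\theta$ be Schwartz functions on $\mathbb R^3$ with $\hat f_\theta$ supported within distance $1$ of
$$\{(\xi,|\xi|):\lambda/4\le|\xi|\le4\lambda,\ \xi/|\xi|\in2\theta\}.$$
Put $U_\beta=\{(c,r):|r|\le1,\ c+r\omega_\beta\in R_\beta\}$. Then, for every $\eta'>0$,
$$\Big\|\sum_\theta f_\theta\Big\|_4^4\lesssim_{\eta'}\lambda^{\eta'}\sum_{s}\sum_{\beta\in\Theta_s}\int_{\mathbb R^3}\Big(\frac1{|U_\beta|}\int_{z+U_\beta}\sum_{\theta\subset\beta}|f_\theta|^2\Big)^2dz,$$
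where $s$ runs over the dyadic numbers in $[\lambda^{-1/2},1]$.

Compared with [7], we have rescaled by $\lambda$, changed fixed constants in the sectors, and replaced the sum over a tiling by the comparable integral over translates.

**Lemma 4.** For every $\ell$ we have $\sum_{\tau\in\Theta_\ell}\|\mathcal W_\tau g\|_{L^2(Q)}^2\lesssim\mathcal E(g)$, and
$$\sum_{\tau\in\Theta_\ell}\|\mathcal W_\tau g\|_{L^4(Q)}^4\lessapprox\max_{s\le\ell}\sum_{\beta\in\Theta_s}\|G_\beta\|_2^2\le\mathcal E(g)\max_{s\le\ell,\ \beta\in\Theta_s}\|G_\beta\|_\infty .$$

*Proof.* The first bound is Parseval's identity in $c$, since the supports of the $\zeta_\theta$ have bounded overlap. The last inequality holds because $\sum_{\beta\in\Theta_s}\|G_\beta\|_1=\mathcal E(g)$.

For the remaining one, write
$$|y|_\beta=s^{-2}|y\cdot\omega_\beta|+s^{-1}|y\cdot\omega_\beta^\perp|,\qquad k_\beta(y)=s^{-3}(1+|y|_\beta)^{-3}.$$
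In the coordinates $x_1,x_2$, the phase $|\xi|-\xi\cdot\omega_\theta$ has bounded derivatives on the support of $\zeta_\theta$. Integration by parts in the convolution kernel, followed by Cauchy–Schwarz, gives
$$|\mathcal W_\theta g(c,r)|^2\lesssim(1+|r|)^{20}\int_{\mathbb R^2}\frac{\lambda^{3/2}\,|g_\theta(c+r\omega_\theta-y)|^2}{(1+|y|_\theta)^{10}}\,dy .$$
For $\theta\subset\beta$ we have $|y|_\beta\lesssim|y|_\theta$ and $|\omega_\theta-\omega_\beta|_\beta\lesssim1$. Also $s^{-3}\mathbf 1_{R_\beta}(x-y)\lesssim k_\beta(x)(1+|y|_\beta)^3$. Hence the average of $|\mathcal W_\theta g|^2$ over $(c,r)+U_\beta$ is
$$\lesssim(1+|r|)^{23}\,(k_\beta*|g_\theta|^2)(c+r\omega_\beta).$$

Take a Schwartz function $w$ with $|w|\ge1$ on $Q$ and $\hat w$ supported in the unit ball. Fix $\tau$, and apply the cited theorem to $f_\theta=w\,\mathcal W_\theta g$ for $\theta\subset\tau$ and $f_\theta=0$ otherwise. By periodicity and the decay of $w$, the term belonging to $\beta$ is
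$$\lesssim\Big\|k_\beta*\sum_{\theta\subset\beta\cap\tau}|g_\theta|^2\Big\|_{L^2(\mathbb T^2)}^2 .$$
It vanishes unless the two arcs are nested. Let $\beta'$ be the smaller one. Then $k_\beta\lesssim k_\beta*\mathbf 1_{R_{\beta'}}/|R_{\beta'}|$, so Young's inequality bounds the term by $O(\|G_{\beta'}\|_2^2)$. Sum over $\tau$, $\beta$ and the $O(\log\lambda)$ values of $s$. $\square$

We also need two elementary estimates. If $\theta\subset\beta\in\Theta_s$, then $R_\beta+T_\theta\subset C_1R_\beta$ for an absolute constant $C_1$. There are $s\lambda^{1/2}$ such $\theta$, and $|T_\theta|\le\lambda^{-3/2}$. So, whenever $0\le g_\theta\le\min(a,m_\theta)$ for all $\theta$,
$$\mathcal E(g)\lesssim\frac a\lambda,\qquad G_\beta(y)\lesssim\frac{a\,\mu(y+C_1R_\beta)}{\lambda s^2}.\tag{4}$$

Next, a pair of points $p,q$ enters $\sum_{\theta\subset\beta}\int m_\theta^2$ with weight $\Phi_\beta(p-q)$, where $\Phi_\beta(x)=\sum_{\theta\subset\beta}|T_\theta\cap(x+T_\theta)|$. A summand vanishes unless $|x|\le\lambda^{-1/2}$ and $|x\cdot\omega_\theta|\le1/\lambda$, and this leaves $O(\lambda^{-1/2}/|x|)$ arcs. Thus
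$$\Phi_\beta(x)\lesssim\min\Big(\frac1\lambda,\frac1{\lambda^2|x|}\Big),\qquad\Phi_\beta(x)\neq0\ \Rightarrow\ |x|\le\lambda^{-1/2},\ \ |x\cdot\omega_\beta|\lesssim\frac1\lambda+s|x|.\tag{5}$$

*Proof of Theorem 1.*

**Correctness.** By (3) and Lemma 3, the sum of the tables is within $O(\gamma\sum_\lambda1)=O(\gamma\log(1/\varepsilon))$ of $F$ on $\Omega$. Every cap with $y\ge0$ becomes, in some chart, a disc with $|c|+r\le1/25$. Changing its radius by $\pm\gamma$ and using (2), we find that $\max_\Omega|F|\ge D-O(\gamma)$ in some chart. Here a disc of radius below $\gamma$ never needs shrinking, since it has $\Delta\ge-O(\gamma)$.

Conversely, (2) gives $\max_\pm|\Delta(c,r\pm\gamma)|\ge|F(c,r)|-O(\gamma)$. So the returned cap has discrepancy at least $D-O(\gamma\log(1/\varepsilon))$. This is at least $D-\varepsilon$, because $\gamma\le\varepsilon^{1+\eta'}$.

**Reduction to $N_\ell$.** By (1), steps 1, 2 and 5 and the final evaluation take time $O(t+K^{O(1)}\varepsilon^{-2})$. In step 2 there are $O(K^2)$ radii for each $\lambda$, and each Bessel value needs $O(K)$ terms of its power series. In step 3, a box returned by Prune meets $O(1)$ cubes.

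For step 4, insert all stored cubes into an octree of depth $O(\log(1/\varepsilon))$ and add the polynomials from the root down. This gives one polynomial of bounded degree on each leaf. By continuity it approximates $F$ on the closed leaf, and in particular it is $O(1)$ there. By the Tarski–Seidenberg theorem, $O(1)$ operations decide whether its modulus reaches a given value on a given box. Bisection on the value and then on the box finds the required point with $O(\log(1/\varepsilon))$ such tests.

The total time is therefore $O(t+K^{O(1)}(\varepsilon^{-2}+\max N_\ell))$, with the maximum over all waves and all $\ell$. Each of (a), (b), (c) is at least $\varepsilon^{-2}$. It remains to prove $N_\ell\lessapprox W$, and then to take $\eta'$ to be a small multiple of $\eta$.

**Bound (a).** Trivially $N_\ell\lesssim\lambda^3\lessapprox\varepsilon^{-3}$.

**Bound (b).** Put $d=D+\varepsilon$. If $\lambda\le d^{-2/3}$, then $N_\ell\lesssim\lambda^3\le\varepsilon^{-2}$. Otherwise Lemma 2(1) gives $m_\theta\lesssim d$.

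Write $m=\sum_ag^a$, where $a=2^i\lambda^{-2}\lesssim d$ with $i\ge0$ takes $O(\log\lambda)$ values. The function $g^a_\theta$ is $m_\theta$ restricted to $\{a/2<m_\theta\le a\}$, or to $\{m_\theta\le a\}$ if $i=0$. We claim that
$$\mathcal E(g^a)\lesssim\frac{D^2}{\lambda\sqrt a}+\lambda^{-5/2}.\tag{6}$$

For $i=0$ this follows from (4). For $i>0$, define $\rho\gtrsim1/\lambda$ by $C_0\rho^2=a/4$. The number $m_\theta(y)^2$ is the mass of the pairs $(p,q)$ in $y+T_\theta$. The pairs with $p\notin X_\rho$ and $|p-q|\le\rho$ have mass at most $(a/4)m_\theta(y)$. When $m_\theta(y)>a/2$, this is at most half of the total.

So it suffices to count the pairs with $|p-q|\le\rho$ and $p\in X_\rho$, and the pairs with $|p-q|>\rho$. We group the latter by dyadic distance $\rho'$. By (5) and Lemma 2(2),
$$\mathcal E(g^a)\lesssim\frac{D^2}{\lambda\rho}+\sum_{\rho\le\rho'\lesssim\lambda^{-1/2}}\frac{\rho'^2+D^2/\rho'}{\lambda^2\rho'}\lesssim\frac{D^2}{\lambda\rho}+\lambda^{-5/2}+\frac{D^2}{\lambda^2\rho^2}.$$
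Since $\lambda\rho\gtrsim1$, this proves (6).

By (4), Lemma 2(1) and $\lambda s^2\ge1$, the family $g^a$ has $G_\beta\lesssim a(\lambda^{-1}+D)$. Cauchy–Schwarz between the two moments in Lemma 4 now gives
$$\begin{aligned}\sum_\tau\|\mathcal W_\tau g^a\|_{L^3(Q)}^3&\lessapprox\mathcal E(g^a)\sqrt{a(\lambda^{-1}+d)}\\&\lesssim(\lambda^{-1}+d)^{1/2}\big(d^2\lambda^{-1}+d^{1/2}\lambda^{-5/2}\big)\lesssim\lambda^{-3}d^{1/2}(1+\lambda d)^2.\end{aligned}$$
Summing over $a$ costs only logarithmic factors. By Markov's inequality and $\lambda\lessapprox1/\varepsilon$,
$$N_\ell\le\frac{\lambda^3}{\alpha^3}\sum_\tau\|u_\tau\|_{L^3(Q)}^3\lessapprox\varepsilon^{-3}d^{1/2}(d/\varepsilon)^2=d^{5/2}\varepsilon^{-5}.$$

**Bound (c).** In this part, implied constants may contain a fixed power of $\kappa$. Parseval's identity for $y\mapsto\mu(B(y,\frac1{100\lambda}))$ and Lemma 2(1) give $\sum_{|\xi|\le4\lambda}|\hat\mu(\xi)|^2\lesssim1+\lambda^2h^2$. Hence
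$$\sum_\tau\|u_\tau\|_{L^2(Q)}^2\lesssim\lambda^{-3}(1+\lambda^2h^2),\qquad N_\ell\lessapprox\varepsilon^{-2}(1+\lambda^2h^2).$$
This suffices unless
$$\lambda\ge1/h\quad\text{and}\quad\lambda^2\ge1/(h\varepsilon),\tag{7}$$
which we now assume.

Let $a=2\sup_p\mu(B(p,h))\lesssim h^2$. Write $m=g'+g''$, where $g'_\theta$ is $m_\theta$ restricted to $\{m_\theta\le a\}$. Wherever $|u_\tau|>\alpha\ell$, one of $\mathcal W_\tau g'$ and $\mathcal W_\tau g''$ exceeds $\alpha\ell/2$ in modulus.

Suppose that for one of these families the two sums in Lemma 4 are $\lessapprox E$ and $\lessapprox X+Y\ell$. By Markov's inequality, its contribution to $N_\ell$ is
$$\lessapprox\lambda^3\min\Big(\frac{E\ell}{\varepsilon^2},\frac{X/\ell+Y}{\varepsilon^4}\Big)\le\lambda^3\Big(\frac{\sqrt{EX}}{\varepsilon^3}+\frac Y{\varepsilon^4}\Big).\tag{8}$$

*The family $g'$.* By (4) we may take $E=h^2/\lambda$. The count that proved (5) also gives
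$$\sum_{\beta\in\Theta_s}|C_1R_\beta\cap(x+C_1R_\beta)|\lesssim\min(s^2,s^4/|x|),$$
and this sum vanishes unless $|x|\lesssim s$. Since $\mu(B(p,\rho))\lesssim\rho^2$ for $\rho\ge h$, counting pairs yields $\sum_\beta\int\mu(y+C_1R_\beta)^2dy\lesssim s^2h^2+s^5$. For $\lambda^{-1/2}\le s\le\ell$, estimate (4) then gives
$$\sum_{\beta\in\Theta_s}\|G_\beta\|_2^2\lesssim\frac{h^4(s^2h^2+s^5)}{\lambda^2s^4}\le\frac{h^6}\lambda+\frac{h^4\ell}{\lambda^2}.$$
So (8) is $\lessapprox h^4\lambda^2\varepsilon^{-3}+h^4\lambda\varepsilon^{-4}\lessapprox t^{-2}\varepsilon^{-5}$.

*The family $g''$.* Where $m_\theta>a$, the pairs with $|p-q|>h$ carry at least half of $m_\theta^2$. Thus $g''=0$ unless $h\le\lambda^{-1/2}$, and (5) gives $\mathcal E(g'')\lesssim\lambda^{-5/2}$.

Fix $p$ and a dyadic $\rho$ with $h\lesssim\rho\lesssim\lambda^{-1/2}$. By (5) and (7), the points $q$ with $|p-q|\asymp\rho$ and $\Phi_\beta(p-q)\ne0$ lie in a rectangle with sides $O(\rho)$ and $O(s\rho+h)$. Its mass is $\lesssim\rho(s\rho+h)$. Summing over $\rho$ gives
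$$\int_{|p-q|>h}\Phi_\beta(p-q)\,d\mu(q)\lessapprox\lambda^{-2}(s\lambda^{-1/2}+h).$$
Only points $p\in y+C_1R_\beta$ contribute to $G_\beta(y)$, and their mass is $\lesssim s(s^2+h)$. Using $\lambda^{-1/2}\le s\le\ell$ and $\lambda h\ge1$, we obtain
$$G_\beta\lessapprox(1+hs^{-2})\,\lambda^{-2}(s\lambda^{-1/2}+h)\lesssim\ell\lambda^{-5/2}+h^2/\lambda .$$
By Lemma 4 we may take $E=\lambda^{-5/2}$, $X=h^2\lambda^{-7/2}$ and $Y=\lambda^{-5}$. Then (8) equals $h\varepsilon^{-3}+\lambda^{-2}\varepsilon^{-4}$, which is at most $2t^{-1/2}\varepsilon^{-3}$ by (7). This completes the proof. $\square$

**Corollary 1.** Fix $\delta\in(0,1)$ and $\eta>0$. For every $P$, a cap with $D\le(1+\delta)\mathrm{Dis}_C(P)$ can be found deterministically in time
$$O(t\log t+D^{-5/2-\eta}),\quad\text{and hence in time}\quad O(t^{15/8+\eta}).$$
The run time is also $O\big(\kappa^{O(1)}t^\eta(t+t^{-1/2}D^{-3})\big)$, and hence $O(\kappa^{O(1)}t^{7/4+\eta})$.

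*Proof.* Run Algorithm 1 with $\varepsilon=\frac12,\frac14,\dots$ until the returned cap has $\mathrm{Dis}_C(P)\ge\varepsilon/\delta$. That cap has the required property. The test succeeds once $\varepsilon\le\delta D/2$, so every run has $\varepsilon\ge\delta D/4$. By Beck's bound $D\gtrsim t^{-3/4}$, there are $O(\log t)$ runs.

Now apply (b) and (c). In (c) use $D^{-2}\le t+t^{-1/2}D^{-3}$ and, again by Beck's bound, $t^{-2}D^{-5}\lesssim t^{-1/2}D^{-3}$. $\square$

## 3. An application

### 3.1 Polar Coordinates

The test case of [2] is the Polar Coordinates distribution [9]. For an index $k\ge2$, it consists of the two poles and of
$$k_j=\Big\lfloor\frac12+\sqrt3\,k\cos\varphi_j\Big\rfloor$$
equally spaced points at each latitude $\varphi_j=\pi j/k-\pi/2$, $1\le j<k$. Thus $t\asymp k^2$. We allow each orbit to be rotated arbitrarily, which covers the twisted version in [2].

**Theorem 2.** For fixed $\delta,\eta>0$, the procedure of Corollary 1 runs in time $O(t^{1+\eta})$ on Polar Coordinates.

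*Proof.* Since $k\cos\varphi_j\ge2$, we have $3\le k_j\le2k\cos\varphi_j$. Neighbours on an orbit are therefore at distance $2\cos\varphi_j\sin(\pi/k_j)\ge2/k$. Points at different latitudes are also at least $2/k$ apart. Hence $\kappa=O(1)$.

An orbit nearest the equator has $\gtrsim k$ points. The open and closed caps above it have the same area, so $2D\gtrsim k/t\asymp t^{-1/2}$. Corollary 1 gives the claim. $\square$

**Remark 1.** The same bound holds for $t$ independent uniform points, with probability tending to one. Chernoff's inequality gives $\kappa=O(\log t)$, and the central limit theorem for one hemisphere gives $D\ge t^{-1/2}/\log t$.

## 4. Conclusion

The cap discrepancy of every point set can be approximated within any fixed relative error in deterministic subquadratic time, with no assumption on the projections of the set. For Polar Coordinates the run time is within a factor $t^\eta$ of the time needed to read the input.

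These results are asymptotic. The constants grow quickly as $\eta\to0$, and the algorithm has not been implemented. For arbitrary sets, bound (b) improves on $\varepsilon^{-3}$ only when $\varepsilon$ is well above $D^{5/4}$. We do not know whether the exponents $15/8$ and $7/4$ can be lowered.
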